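# Sparse Blind Deconvolution with Deterministic Dictionaries: A Quadratic Low-Degree Barrier for Pixels and None for Wavelets

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for dictionary-sparse blind deconvolution usually assume a random dictionary, whereas images are deblurred in the pixel basis or a wavelet basis. We show that these two choices lead to different computational problems. In our model, an image with $M$ pixels has i.i.d. Bernoulli–Gaussian coefficients of any fixed density below one. It is circularly convolved with an unknown kernel supported in a known window of $K$ pixels. The goal is to estimate the image to a prescribed relative accuracy.

For the pixel basis and noiseless data, we give a polynomial-time algorithm that succeeds, up to shift and sign, for every nonzero kernel once $M\gtrsim K^2$, up to logarithmic factors. We prove a matching lower bound for low-degree polynomial estimators. It holds even for nonnegative kernels, for which exhaustive search needs only $M\gtrsim K$.

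For Haar and Daubechies wavelets the barrier disappears. A coarse-to-fine sequence of convex programs handles every nonnegative kernel of unit mass once $M\gtrsim K$, with no logarithmic factor, initial guess or spectral flatness. Under white Gaussian noise, its error is at most a constant times that of the Wiener filter that knows the kernel, plus a power of $K/M$. This holds up to the first scale at which the Wiener error exceeds a small constant.

## 1 Introduction

### 1.1 Motivation

In sparse blind deconvolution one observes

$$\mathbf f=\mathbf h\circledast\mathbf C\mathbf x, \tag{1}$$

where the dictionary $\mathbf C$ is known, the kernel $\mathbf h$ has $s_h$ nonzero entries, and $\mathbf x$ has $s_x$ nonzero entries. Chen, Lan and Zhao [1] analyze thresholded Wirtinger flow for a Gaussian dictionary. Their initialization identifies both supports from $M\gtrsim s_hs_x\log M$ samples. They ask for guarantees with structured dictionaries, with near-optimal sample complexity, and at lower signal-to-noise ratios.

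Their image experiments suggest a more specific question. They apply one algorithm both with $\mathbf C=\mathbf I$ and with the Haar basis. The kernel support is given, and about a fifth of the image coefficients are active. At such densities the product condition cannot hold. How large a blur can an efficient algorithm remove in this regime, and does the dictionary matter?

We find that it does. Within the low-degree framework, pixel sparsity allows kernels with about $\sqrt M$ taps. Wavelet sparsity allows a constant fraction of $M$.

### 1.2 Related Work

**Random dictionaries.** With known subspaces, near-linear sample complexity is achieved by lifting [2] and by gradient descent [3]. These works experiment with Haar wavelets, but their guarantees use a Gaussian subspace. With unknown supports, [4] obtains a near-linear bound for peaked signals, assuming a projection for which no efficient algorithm is known. Without peakedness, the bounds of [1, 5] are of order $s_hs_x$.

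**Pixel sparsity.** Maximizing the non-Gaussianity of a filtered observation is classical [6, 7, 8]. Its consistency theory fixes the kernel and lets $M$ grow. Kuo, Zhang, Lau and Wright [9] prove exact recovery for shift-incoherent kernels when the density is below $K^{-1/2}$ and $M\ge\mathrm{poly}(K)$; see also [10]. Sun and Donoho [11] allow constant density and need about $K\log K$ samples. They assume an approximately short inverse filter and an initial approximation of the kernel.

**Other variants.** Multichannel and modulated models use several signals or designed randomness; see [12, 13] for recent work. For independent component analysis with independent samples, Auddy and Yuan [14] identify a quadratic computational sample complexity. That result does not transfer to (1): the mixing matrix is circulant, and one image contains only about $M/K$ independent patches.

**Ideas we use.** The anchored $\ell_1$ program comes from [11, 15]. Coarse-to-fine estimation is a standard deblurring heuristic [16]. Spectral truncation followed by random contraction comes from tensor decomposition [17, 18]. Our lower bound starts from the cumulant inequality of Schramm and Wein [19], and uses moment matching by Gauss quadrature, as in [20].

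### 1.3 Our Contributions

All results concern Bernoulli–Gaussian coefficients and a kernel in a known window. The recovery guarantees are approximate and assume a fixed density.

- **Every Kernel at Quadratic Length:** For $\mathbf C=\mathbf I$ and noiseless data, $M\ge K^2\operatorname{poly}\log M$ suffices in polynomial time. The kernel may be coherent or non-invertible (Theorem 1).
- **A Matching Low-Degree Lower Bound:** At density $\theta$, polynomial estimators of degree $D$ fail when $M\le\theta^2K^2/\mathrm{poly}(D,\log M)$, even for nonnegative kernels (Theorem 2). At fixed density, exhaustive search handles such kernels with $M\gtrsim K$ (Proposition 3).
- **No Barrier for Wavelets:** For Daubechies wavelets, including Haar, $M\gtrsim K$ suffices in polynomial time for every nonnegative kernel of unit mass (Theorem 4).
- **An Oracle Inequality under Noise:** On scales where non-blind Wiener filtering is accurate, the wavelet algorithm matches it up to a constant factor and a term that vanishes with $K/M$ (Theorem 4).

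## 2 Technical Overview

A patch of $\mathbf f$ is a linear image of a slightly larger patch of $\mathbf x$. After whitening, this map is an orthogonal projection of small corank, whatever the kernel. We can therefore estimate fourth moments without a condition number. The quadratic features of overlapping patches are nearly orthogonal, which brings the required length down to $K^2$.

The lower bound uses nonnegative kernels that are essentially a known filter times a random all-pass filter. The inequality of [19] needs additive Gaussian noise, and our data have none. We show that low-degree polynomials cannot distinguish a Bernoulli–Gaussian variable from one with a small Gaussian summand. An all-pass filter keeps that summand white. A count of frequency configurations then bounds the cumulants.

For wavelets, we show that the transfer function of any blur is nearly constant on most blocks of frequencies, at every scale. One unknown gain per block therefore suffices. At coarse scales the gains are close to one. Adjacent wavelet levels overlap in frequency, so accurate gains for one level give a rough estimate of the next. An $\ell_1$ program then restores full accuracy, and errors do not accumulate.

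**Notation.** We write $\widehat{\mathbf v}$ for the unitary Fourier transform, $\mathcal F^{-1}$ for its inverse, and $S^t$ for a cyclic shift. Frequencies are integer vectors in $[-n/2,n/2)^d$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on $d$, $\theta$ and the wavelet. Running time is measured in real arithmetic, with standard routines for eigendecomposition and convex programming.

## 3 Sparse Blind Deconvolution

Images are real vectors indexed by $\mathbb Z_n^d$, where $d$ is fixed, $n=2^J$ and $M=n^d$. We observe

$$\mathbf f=\mathbf h\circledast\mathbf C\mathbf x+\sigma\mathbf e,\qquad \mathbf e\sim\mathcal N(\mathbf 0,\mathbf I_M), \tag{2}$$

with $\mathbf C$ orthogonal. The kernel is real, nonzero and supported in $\{-r,\dots,r\}^d$, where $1\le r<n/2$ is known. Set

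$$K=(2r+1)^d,\qquad \tau=r/n,\qquad H(z)=\sum_t h_te^{-2\pi i\langle t,z\rangle/n}.$$

Thus $K/M\asymp\tau^d$ and $\widehat{\mathbf f}=H\,\widehat{\mathbf{Cx}}+\sigma\widehat{\mathbf e}$.

### 3.1 Patch Spectral Deconvolution

Let $\mathbf C=\mathbf I$. Given a target accuracy $\varepsilon$, put $\delta=c_1(\varepsilon/\log M)^{15}$ for a small constant $c_1$. Let $\ell$ be the least power of two with $\ell\ge r/\delta$, and put $L=\ell^d$ and $L'=(\ell+2r)^d$.

**Algorithm 1** (Patch Spectral Deconvolution)

1. Form all patches $F_t=(f_{t+u})_{u\in[0,\ell)^d}$. Set $Y_t=\Sigma_F^{-1/2}F_t$, where $\Sigma_F=M^{-1}\sum_tF_tF_t^\top$.
2. On symmetric $L\times L$ matrices, form the operator
$$\mathcal T(A)=\frac1M\sum_t\langle Y_tY_t^\top-I,A\rangle(Y_tY_t^\top-I)-2A.$$
Obtain $\mathcal S$ by keeping its $L'$ eigenvalues of largest modulus.
3. For $i=1,\dots,k$, with $k=2\log_2M$, draw a standard Gaussian element $G_i$ of that matrix space. Let $\widetilde\Pi_i^+$ project onto the positive eigenspace of $\mathcal S(G_i)$, and let $\widetilde\Pi_i^-=I-\widetilde\Pi_i^+$.
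4. For each $\mathbf s\in\{+,-\}^k$, compute a leading left singular vector of $\widetilde\Pi_{\mathbf s}=\widetilde\Pi_k^{s_k}\cdots\widetilde\Pi_1^{s_1}$.
5. Among these unit vectors, choose $w$ maximizing $\sum_t\langle w,Y_t\rangle^4$. Output $\widetilde x_t=\langle w,Y_t\rangle$.

### 3.2 Coarse-to-Fine Deconvolution

Let $\mathbf C$ be a periodized tensor-product Daubechies basis of fixed order [21]. Order one is the Haar basis. The columns are the constant vector and $2^d-1$ *subbands* at each level $0\le j<J$. A subband $s$ at level $j$ consists of $N_s=2^{jd}$ translates of one vector $\psi_s$. Write $\mathbf C_s$ for its columns and $\mathbf x_s$ for its coefficients. The weights $w_s(\omega)=|\widehat\psi_s(\omega)|^2$ sum to one.

Let $b$ and $R$ be the largest powers of two with $b\le\tau^{-1/2}$ and $R\le\tau^{-1/(12d)}$. Put $j_0=\log_2b$. Partition the frequencies into *blocks*, the translates $I$ of $[0,b)^d$ by $b\mathbb Z^d$. Normalize the data on each block:

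$$y_I=b^{d/2}\,\widehat{\mathbf f}_I/\|\widehat{\mathbf f}_I\|,$$

with $y_I=0$ if $\widehat{\mathbf f}_I=0$. The band of level $j$ is $\mathcal B_j=[-B,B)^d$, where $B=\min(R2^j,n/2)$.

An *equalizer* on a band is a complex function $a$ of frequency that is constant on blocks, vanishes off the band, and satisfies $|a|\le2$. Its output in subband $s$ is

$$z_s(a)=\mathbf C_s^\top\mathcal F^{-1}(a\,y).$$

For $z\in\mathbb C^N$, let $\operatorname{nrm}(z)=\sqrt N\operatorname{Re}z/\|\operatorname{Re}z\|$.

**Algorithm 2** (Coarse-to-Fine Deconvolution)

1. Estimate the constant coefficient and all levels below $j_0$ by the corresponding entries of $\mathbf C^\top\mathbf f$. At level $j_0$, set the anchors $q_s=\mathbf C_s^\top\mathbf f$.
2. For $j=j_0,\dots,J-1$:
   - For each subband $s$ of level $j$, solve the following second-order cone program over equalizers on $\mathcal B_j$:
$$\text{minimize }\|z_s(a)\|_1\quad\text{subject to}\quad q_s^\top z_s(a)=N_s. \tag{3}$$
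Output $\widetilde{\mathbf x}_s=\operatorname{nrm}(z_s(a))$.
   - Using any one of these minimizers, set $q_{s'}=\operatorname{nrm}(z_{s'}(a))$ for every subband $s'$ of level $j+1$.

If a step of either algorithm is undefined or infeasible, all remaining outputs are set to zero. Both algorithms run in time polynomial in $M$.

## 4 Main Results

**Assumption 1.** *The coefficients are $x_i=\xi_i\gamma_i/\sqrt\theta$, where $\xi_i\sim\mathrm{Bernoulli}(\theta)$, $\gamma_i\sim\mathcal N(0,1)$ and $0<\theta<1$. These variables are independent of each other and of $\mathbf h$ and $\mathbf e$.*

**Assumption 2.** *The kernel is a* blur*: $\mathbf h\ge0$ and $\sum_th_t=1$.*

Under Assumption 1, $\mathbb E\|\mathbf x\|^2=M$. Assumption 2 permits spectral zeros and arbitrarily large condition numbers.

### 4.1 Pixel Basis

**Theorem 1.** *Suppose Assumption 1 holds, $\mathbf C=\mathbf I$ and $\sigma=0$. There is $C_1=C_1(d,\theta)$ such that the following holds for $0<\varepsilon\le1/2$. If*
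$$M\ge K^2(\log M/\varepsilon)^{C_1},$$
*then for every nonzero kernel in the window, with probability at least $1-\varepsilon$, Algorithm 1 satisfies*
$$\min_{t,\pm}\|\widetilde{\mathbf x}\pm S^t\mathbf x\|\le\varepsilon\sqrt M.$$

**Theorem 2.** *Suppose Assumption 1 holds, $\mathbf C=\mathbf I$ and $\sigma=0$. Here $\theta$ may depend on $M$. There is $C_2=C_2(d)$ such that, whenever an integer $D\ge1$ satisfies*
$$M(D\log M)^{C_2}\le\theta^2K^2, \tag{4}$$
*there is a distribution on blurs in the window with the following property. Every polynomial map $\mathbf p:\mathbb R^M\to\mathbb R^M$ of degree at most $D$ satisfies*
$$\max_t\big|\mathbb E\langle\mathbf p(\mathbf f),S^t\mathbf x\rangle\big|\le\frac{\sqrt M}{\log M}\big(\mathbb E\|\mathbf p(\mathbf f)\|^2\big)^{1/2}, \tag{5}$$
$$\mathbb E\max_t\big|\langle\mathbf p(\mathbf f),S^t\mathbf x\rangle\big|\le\frac{\sqrt M}{\log M}\big(\mathbb E\|\mathbf p(\mathbf f)\|^{32}\big)^{1/32}. \tag{6}$$

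A successful unit-norm estimate has inner product close to $\sqrt M$. Inequality (5) is the usual low-degree statement. Inequality (6), under a stronger moment normalization, shows that the failure persists when the shift and sign are chosen after seeing the truth.

For fixed $\theta$ and $K\ge M^{1/2+\epsilon}$, the theorem excludes degrees up to $M^{c\epsilon}$ for large $M$. With $s_h=K$ and $s_x=\theta M$, condition (4) reads $s_hs_x\ge M^{3/2}\operatorname{poly}(D,\log M)$. So for the identity dictionary, low-degree estimators cannot attain the additive sample complexity sought in [1].

The obstruction is not statistical.

**Proposition 3.** *Suppose Assumptions 1 and 2 hold, $\mathbf C=\mathbf I$, $\sigma=0$ and $\tau\le c$. With probability at least $1-C\exp(-c\tau^{-1/6})$, an exhaustive search returns $z\in\mathbb C^M$ such that*
$$\min_{t,\,|\beta|=1}\|z-\beta S^t\mathbf x\|\le C\tau^{1/(48d)}\sqrt M.$$

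### 4.2 Wavelet Bases

For $\sigma>0$, the best linear estimator that knows $\mathbf h$ is the Wiener filter. Its mean squared error per coefficient in subband $s$ is

$$\mathcal E_s^2=\sum_\omega w_s(\omega)\frac{\sigma^2}{|H(\omega)|^2+\sigma^2}.$$

Put $\mathcal E_s=0$ when $\sigma=0$. Let $\mathbf x_{\le j}$ contain the constant coefficient and all levels up to $j$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $\mathbf C$ is a Daubechies basis, $\sigma\ge0$ and $\tau\le c$. With probability at least $1-C\exp(-c\tau^{-1/6})$, Algorithm 2 satisfies the following. For every $j_0\le j<J$ such that $\mathcal E_s\le c$ in all subbands of level at most $j$,*
$$\|\widetilde{\mathbf x}_{\le j}-\mathbf x_{\le j}\|^2\le C\,\tau^{1/(12d)}2^{jd}+C\sum_{s:\ \mathrm{level}\le j}N_s\mathcal E_s^2.$$
*In particular, if $\sigma=0$, then $\|\widetilde{\mathbf x}-\mathbf x\|\le C\tau^{1/(24d)}\sqrt M$.*

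For noiseless data, any fixed accuracy and confidence thus require only $M\ge C'K$. Algorithm 2 does not use $\theta$ or $\sigma$. When $\tau\le c$, the theorem applies in particular to the blurs constructed for Theorem 2. The kernel, coefficient law and image covariance are then the same in both theorems, and only the dictionary differs.

## 5 Conclusions and Discussions

At fixed density, pixel-sparse blind deconvolution is solvable in polynomial time at length about $K^2$, and low-degree estimators need that length. With wavelets and nonnegative kernels, a length proportional to $K$ suffices. This gives a computational reason for working from coarse to fine.

The results have limits. We prove approximate recovery of the image, not exact recovery or recovery of the kernel. Theorem 2 concerns polynomial estimators. It is evidence, not proof, of hardness for all efficient algorithms, and lattice methods overcome such bounds in some noiseless problems [22]. Whether $\theta^2K^2$ is the right threshold at vanishing densities remains open. So does the wavelet problem for sparse kernels scattered over the whole image. We have not optimized exponents or run experiments.

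## A Proof of Theorem 1

We have $L\le K\delta^{-d}$ and $L'\le(1+C\delta)L$. For large $C_1$, the hypothesis gives $M\ge CL^2\delta^{-2}\log^3M$. In particular, $4\ell$ divides $n$.

### A.1 Patch Statistics

Let $X_t=(x_{t+u})_{u\in[-r,\ell+r)^d}\in\mathbb R^{L'}$ and $\Sigma=M^{-1}\sum_tX_tX_t^\top$. Let $\mathcal C_X$ be the empirical covariance operator of the symmetric matrices $X_tX_t^\top$. Let $\mathcal D$ project onto diagonal matrices, and put $\kappa=3/\theta-3>0$.

**Lemma 5.** *With probability $1-O(1/M)$,*
$$\|\Sigma-I\|_F\le\delta,\qquad\|\mathcal C_X-2\,\mathrm{Id}-\kappa\mathcal D\|\le2\delta.$$

*Proof.* By the Hanson–Wright inequality [23], each of the following fails with probability at most $M^{-20}$:
$$|(\Sigma-I)_{uu'}|\le\frac{C\log M}{\sqrt M},\qquad\|X_t\|^2\le CL\log M,\qquad|\langle X_t,X_{t'}\rangle|\le C\sqrt L\log M\quad(t\ne t').$$
The last quantity is a quadratic form in $\mathbf x$ given by a partial permutation matrix with zero diagonal. The first bound proves the claim about $\Sigma$.

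Put $V_t=X_tX_t^\top-I$. Then
$$\langle V_t,V_{t'}\rangle=\langle X_t,X_{t'}\rangle^2-\|X_t\|^2-\|X_{t'}\|^2+L'.$$
This is $O(L^2\log^2M)$ for $t=t'$ and $O(L\log^2M)$ otherwise. Tile $\mathbb Z_n^d$ by cubes $T$ of side $\ell$, and set $\mathcal C_T=L^{-1}\sum_{t\in T}V_t\otimes V_t$. Gershgorin's theorem for the Gram matrix gives
$$\|\mathcal C_T\|\le CL\log^2M. \tag{7}$$
Moreover, $\mathcal C_T\succeq0$ and $\mathbb E\mathcal C_T=2\,\mathrm{Id}+\kappa\mathcal D$.

Replace $\mathcal C_T$ by zero when (7) fails. By Cauchy–Schwarz, this changes its mean by $O(1/M)$. Color the tiles by their coordinates modulo 4. The $M/(4^dL)$ operators of each color are independent. Matrix Bernstein [23] bounds the deviation of their average by $C(L^2\log^3M/M)^{1/2}\le\delta/2$. Finally,
$$\mathcal C_X=M^{-1}\sum_tV_t\otimes V_t-(\Sigma-I)\otimes(\Sigma-I).\qquad\square$$

### A.2 Removing the Kernel

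Write $F_t=\mathbf HX_t$. The map $\mathbf H^\top$ is non-circular convolution with a nonzero finite sequence, so it is injective. Hence $\Sigma_F$ is invertible, and $U=\Sigma_F^{-1/2}\mathbf H\Sigma^{1/2}$ has orthonormal rows.

Use $U^\top$ to identify $\mathbb R^L$ with the range of the projection $P=U^\top U$. Then $Y_t=P\Sigma^{-1/2}X_t$. With $\mathcal P(A)=PAP$, Lemma 5 gives
$$\|\mathcal T-\kappa\mathcal{PDP}\|\le C\delta. \tag{8}$$

Since $\mathcal{PDP}$ has rank at most $L'$, we have $\|\mathcal S-\mathcal T\|\le C\delta$. Therefore $\|\mathcal S-\kappa\mathcal{PDP}\|_F^2\le C\delta^2L$. Also,
$$\|(\mathrm{Id}-\mathcal P)\mathcal D\|_F^2=\sum_i(1-P_{ii}^2)\le2(L'-L)\le C\delta L.$$
Together these yield
$$\|\mathcal S/\kappa-\mathcal D\|_F^2\le C\delta L. \tag{9}$$

### A.3 Isolating One Coordinate

Extend each $G_i$ to a standard Gaussian symmetric matrix on $\mathbb R^{L'}$. For one such matrix $G$, put $A=\mathcal S(G)/\kappa$ and $\Lambda=\mathcal D(G)$. By (9), $\mathbb E\|A-\Lambda\|_F^2\le C\delta L$.

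Let $\Pi^\pm$ project onto the coordinates where $\Lambda_{uu}$ has the given sign. The spectral theorem gives
$$\|(\widetilde\Pi^+-\Pi^+)e_u\|\le\min\{1,\ \|(A-\Lambda)e_u\|/|\Lambda_{uu}|\}.$$
Separate the coordinates with $|\Lambda_{uu}|\le\delta^{1/3}$, and recall that $\widetilde\Pi^-=P-\widetilde\Pi^+$. We obtain
$$\mathbb E\sum_\pm\|\widetilde\Pi^\pm-\Pi^\pm\|_F^2\le C\delta^{1/3}L.$$

Define $\Pi_{\mathbf s}$ in the same way as $\widetilde\Pi_{\mathbf s}$. Let $E_i^2$ be the sum of $\|\widetilde\Pi_{\mathbf s}-\Pi_{\mathbf s}\|_F^2$ over sign strings of length $i$. For a string $\mathbf s$ of length $i-1$,
$$\widetilde\Pi_i^\pm\widetilde\Pi_{\mathbf s}-\Pi_i^\pm\Pi_{\mathbf s}=\widetilde\Pi_i^\pm(\widetilde\Pi_{\mathbf s}-\Pi_{\mathbf s})+(\widetilde\Pi_i^\pm-\Pi_i^\pm)\Pi_{\mathbf s}.$$
The projections $\widetilde\Pi_i^\pm$ are mutually orthogonal, and the $\Pi_{\mathbf s}$ partition the coordinates. Hence
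$$E_i\le E_{i-1}+\Big(\sum_\pm\|\widetilde\Pi_i^\pm-\Pi_i^\pm\|_F^2\Big)^{1/2},\qquad\text{so}\qquad\mathbb EE_k^2\le Ck^2\delta^{1/3}L.$$

With probability $1-O(1/M)$, all $L'$ coordinates have distinct sign strings. Put $\rho^2=Ck^2\delta^{1/3}/\varepsilon$. By Markov's inequality, outside an additional event of probability $\varepsilon/2$, some $\widetilde\Pi_{\mathbf s}$ is within $\rho$ of some $e_ue_u^\top$. Its leading left singular vector is within $C\rho$ of $\pm e_u$.

By (8), every unit vector $w$ in the range of $P$ satisfies
$$M^{-1}\sum_t\langle w,Y_t\rangle^4=3+\kappa\|w\|_4^4+O(\delta).$$
The selected vector thus has $\|w\|_4^4\ge1-C\rho$. It follows that $\|w\mp e_u\|^2\le C\rho$ for some $u$ and some sign. Then
$$M^{-1}\sum_t(\widetilde x_t\mp x_{t+u})^2=\|w\mp\Sigma^{1/2}e_u\|^2\le C\rho\le\varepsilon^2,$$
by the choice of $\delta$. $\square$

## B Proof of Theorem 2

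In this appendix constants depend only on $d$, and $C_2$ is chosen last. Since $K\le M$, condition (4) implies $D\log M\le M^{1/C_2}$. In particular, $M$ is large. It also implies $K\ge\sqrt M$ and $\theta\ge M^{-1/2}$. Put
$$N=32D,\qquad Q=\lceil N\log^2M\rceil,\qquad\varsigma=1/Q.$$
Call a quantity *negligible* if its modulus is at most $M^{CN}2^{-Q}$.

### B.1 A Hidden Gaussian Summand

**Lemma 6.** *Let $X$ have the law of $x_i$. There is a finitely supported $X'$ such that $X'+\varsigma Z$, with $Z\sim\mathcal N(0,1)$ independent, has the same first $N$ moments as $X$.*

*Proof.* Define $\mathcal L(g)=\mathbb Eg(X+i\varsigma Z)$ on real polynomials. We show that $\mathcal L(g^2)>0$ for nonzero $g$ of degree at most $N$. Gauss quadrature then gives $X'$ with $\mathbb Eg(X')=\mathcal L(g)$ up to degree $2N-1$. This proves the lemma, because for independent standard Gaussians $Z,Z'$, all positive-order moments of $Z'+iZ$ vanish.

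Let $v^2=1/\theta-\varsigma^2$, $p(u)=g(vu)$ and $\epsilon=\varsigma/v$. Then $\epsilon^2\le2\theta\varsigma^2$. Normalize so that $\mathbb Ep(Z)^2=1$. We have
$$\mathcal L(g^2)=\theta+(1-\theta)\,\mathbb Ep(i\epsilon Z)^2.$$
In Gaussian $L^2$, differentiation has norm at most $\sqrt N$ on polynomials of degree $N$. Normalized Hermite polynomials have modulus at most one at the origin. Hence $|p^{(j)}(0)|\le\sqrt{N+1}\,N^{j/2}$, and the coefficient of $u^j$ in $p^2$ has modulus at most $(N+1)(2\sqrt N)^j/j!$. Summing over even $j\ge2$,
$$\mathbb Ep(i\epsilon Z)^2\ge p(0)^2-(N+1)(e^{2N\epsilon^2}-1)\ge-8N(N+1)\theta\varsigma^2>-\theta.\qquad\square$$

For $j\le N$, the $j$-th cumulant $\kappa_j$ of $X'$ equals that of $X$, except that $\kappa_2=1-\varsigma^2$. It vanishes for odd $j$. The moment–cumulant formula gives
$$|\kappa_j|\le j^{2j}\theta^{1-j/2}. \tag{10}$$

We will bound $\mathbb E\langle\mathbf p,S^t\mathbf x\rangle^q$ in terms of $\mathbb E\|\mathbf p\|^{2q}$ for $q\in\{1,16\}$. Given the kernel, both are expectations of polynomials of degree at most $N$ in $\mathbf x$. We may therefore replace $\mathbf x$ by $\mathbf x'+\varsigma\boldsymbol\zeta$, where $\mathbf x'$ has i.i.d. entries distributed as $X'$ and $\boldsymbol\zeta$ is an independent standard Gaussian vector.

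### B.2 The Random Blur

Put $m=\lfloor r/Q^6\rfloor$, which is large. Convolve $\mathbf 1_{[-1/2,1/2]}$ with $Q$ centered uniform densities of width $1/Q$, and let $\chi$ be the $d$-fold tensor power of the result. Then $\chi$ vanishes outside $(-1,1)^d$, its integer translates sum to one, and $|\partial_i^j\chi|\le(2Q)^j$ for $j\le Q$.

For $l\in\mathbb Z_m^d$, let $\chi_l(\xi)=\chi(m\xi-l)$, periodized on $\mathbb R^d/\mathbb Z^d$. Set $u_l=0$ for $\|l\|_\infty\le1$. Let the other $u_l$ be independent, each a sum of $Q$ independent uniform variables on $[-Q,Q]$. These satisfy
$$|u_l|\le Q^2,\qquad|\mathbb Ee^{isu_l}|\le2^{-Q}\quad\text{for }|s|\ge2/Q. \tag{11}$$

Define the odd function
$$\phi(\xi)=\sum_lu_l\big(\chi_l(\xi)-\chi_l(-\xi)\big).$$
It vanishes for $\|\xi\|_\infty\le1/m$. Write $e^{i\phi(\xi)}=\sum_{t\in\mathbb Z^d}v_te^{-2\pi i\langle t,\xi\rangle}$. The $v_t$ are real and $|v_t|\le1$.

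Faà di Bruno's formula gives $|\partial_i^Qe^{i\phi}|\le(2^{d+2}Q^4m)^Q$. Hence $|v_t|\le(2^dQ^4m/\|t\|_\infty)^Q$, and the sum of $|v_t|$ over $\|t\|_\infty>r/Q$ is negligible.

Let $\beta_t=2\exp(-Q\|t\|^2/r^2)$. It is at least one for $\|t\|_\infty\le r/Q$, and its mass outside the window is negligible. By Poisson summation, its Fourier series $\widetilde\beta$ is positive, and negligible for $\|\xi\|_\infty\ge1/m$. Define the blur by
$$h_t\propto\beta_t\mathbf 1\{\|t\|_\infty\le r\}+v_t\mathbf 1\{\|t\|_\infty\le r/Q\},$$
normalized to unit mass. It is nonnegative. Since $\widetilde\beta\,(1-e^{i\phi})$ is negligible everywhere,
$$H(\omega)=H_0(\omega)\big(e^{i\phi(\omega/n)}+\Delta(\omega)\big),\qquad H_0(\omega)=\frac{1+\widetilde\beta(\omega/n)}{1+\widetilde\beta(0)},$$
with $\Delta$ uniformly negligible. The filter $H_0$ is deterministic and can be absorbed into $\mathbf p$. So assume $H_0=1$.

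### B.3 Reduction to Cumulants

Now $|H|^2\ge1/2$. Put $\varsigma_0=\varsigma/\sqrt2$. Without changing the joint law of $(\mathbf x',\mathbf f)$, we can write
$$\mathbf f=W+\varsigma_0\mathbf Z,\qquad\widehat W=H\widehat{\mathbf x}'+\varsigma\sqrt{|H|^2-1/2}\;\widehat{\boldsymbol\zeta}',$$
where $\mathbf Z$ and $\boldsymbol\zeta'$ are standard Gaussian vectors, independent of each other and of $(\mathbf x',\mathbf h)$.

We use [19, Theorem 2.2] in the following form. Suppose $(T,W)$ has finite moments and is independent of $\mathbf Z$, with $T$ scalar. Then every polynomial $g$ of degree at most $D'$ satisfies
$$\big(\mathbb E\,Tg(\mathbf f)\big)^2\le\mathbb Eg(\mathbf f)^2\sum_{k=0}^{D'}\frac{\varsigma_0^{-2k}}{k!}\sum_{t_1,\dots,t_k}\kappa(T,W_{t_1},\dots,W_{t_k})^2,$$
where $\kappa$ denotes the joint cumulant.

Apply this with $T=x'_{i_1}\cdots x'_{i_q}$ and $g$ the corresponding product of coordinates of $\mathbf p$. Summing over $i_1,\dots,i_q$ and using Cauchy–Schwarz gives, for every $t$,
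$$\big|\mathbb E\langle\mathbf p,S^t\mathbf x'\rangle^q\big|\le\Gamma_q^{1/2}\big(\mathbb E\|\mathbf p\|^{2q}\big)^{1/2}. \tag{12}$$
By multilinearity and Parseval's identity, we may take
$$\Gamma_q=\sum_{k\le qD}\varsigma_0^{-2k}\sum_{\omega_1,\dots,\omega_{q+k}}\Big|\kappa\Big(\prod_{a\le q}\widehat x'(\omega_a),\widehat W(\omega_{q+1}),\dots,\widehat W(\omega_{q+k})\Big)\Big|^2. \tag{13}$$

Here $q+k\le N$, and each Fourier coefficient has $L^N$ norm at most $M^C$. Replacing $\widehat W$ by $e^{i\phi}\widehat{\mathbf x}'+\varsigma_0\widehat{\boldsymbol\zeta}'$ therefore changes each cumulant negligibly. We make this replacement. Negligible errors remain negligible after the summation in (13).

### B.4 Counting Frequency Configurations

Call the first $q$ indices *root legs* and the other $k$ indices *data legs*. Put $\xi_a=\omega_a/n$. Join two data legs if $\xi_a$ is within $2/m$ of $\xi_{a'}$ or of $-\xi_{a'}$, in the sup distance on the torus. The connected components are *clusters*. Phases in different clusters depend on disjoint sets of the variables $u_l$.

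A cluster, and each of its legs, is *pinned* if some leg in it has $\|2\xi_a\|_\infty\le20N/m$ on the torus. Other clusters are *free*.

**Expansion.** By the product formula for cumulants [24], a cumulant in (13) is a sum of products of joint cumulants. The sum runs over partitions of the legs in which each part contains a root leg. The law of total cumulance [25] divides each part further into *groups*, and takes the joint cumulant over $\phi$ of the conditional cumulants of these groups.

The conditional cumulant of a group $G$ is
$$\kappa_{|G|}\,M^{1-|G|/2}\;\mathbf 1\Big\{\sum_{a\in G}\omega_a=0\bmod n\Big\}\exp\Big(i\sum_{a\in G,\ a>q}\phi(\xi_a)\Big). \tag{14}$$
For a pair of data legs, $\varsigma_0^2$ is added to $\kappa_2$. Up to negligible terms, a partition $\pi$ into groups contributes only if the following conditions hold.

1. Every group has even size and frequency sum zero.
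2. No group consists of exactly two data legs.
3. Every group is linked to a group containing a root leg by a chain in which consecutive groups meet a common cluster.
4. Every free cluster has even size.

Condition 1 follows from (14). For condition 2, oddness of $\phi$ makes the conditional cumulant of a data pair deterministic, so its joint cumulant with the other groups of its part vanishes. Condition 3 holds because joint cumulants of independent families vanish.

For condition 4, take a free cluster. Choose signs $\epsilon_a$ so that all $\epsilon_a\xi_a$ lie within $2N/m$ of one of its legs. At most $2^dN$ of the functions $\chi_l$ are nonzero at these points. Because the cluster is free, these functions vanish at the opposite points, and none of their $u_l$ was set to zero.

Suppose a set $A$ of data legs meets this cluster an odd number of times. In $\sum_{a\in A}\phi(\xi_a)$, the coefficients of these $u_l$ add up to a sum of an odd number of signs. One coefficient therefore has modulus at least $1/(2^dN)\ge2/Q$. By (11),
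$$\Big|\mathbb E\exp\Big(i\sum_{a\in A}\phi(\xi_a)\Big)\Big|\le2^{-Q}.$$
If the cluster has odd size, every product in the moment expansion contains such a factor. This proves condition 4.

**Lemma 7.** *Let $\lambda=Q^{7d}/K$. For each $\pi$, at most $(k+1)^kM^{q-|\pi|}(M^2\lambda)^{k/2}$ frequency tuples satisfy conditions 1–4.*

*Proof.* Note that $\lambda\le1$. A pinned leg has at most $(CN/m)^dM\le M\lambda$ possible frequencies. The same bound holds for a leg once another frequency in its cluster is known.

Pair the legs within each free cluster. Regard the pairs as edges of a multigraph whose vertices are the groups. Choose the pairing with the fewest connected components. We claim that each component contains a root leg or a pinned leg.

Suppose some component contains neither. All its degrees are even, so it has no bridge. By condition 3, some free cluster contains one pair inside this component and one pair outside it. Exchanging partners between these pairs merges the two components, a contradiction.

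A component without a root leg thus has a pinned leg. By parity, it has at least two.

There are at most $(k+1)^k$ choices of pinned legs and pairing. Fix one. Allow $M$ choices for each root leg, $M^2\lambda$ for each pair, and $M\sqrt\lambda\ge M\lambda$ for each pinned leg. This allowance totals $M^q(M^2\lambda)^{k/2}$. We now save a factor $M$ per group.

In each component, distinguish a root leg if there is one, and a pinned leg otherwise. Take a spanning tree rooted at the group of that leg. First choose the frequencies of all non-tree pairs and all undistinguished root and pinned legs. Then work upward from the leaves. The zero-sum condition of a group determines its leg toward its parent, and the partner of that leg has at most $M\lambda$ choices. Each tree edge saves a factor $M$.

Finally, the distinguished leg is determined. If it is a root leg, this saves $M$. Otherwise, it and a second pinned leg together cost $M\lambda$ instead of $M^2\lambda$, which again saves $M$. $\square$

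### B.5 Summation

Let $q_G$ and $k_G$ count the root and data legs of $G$. The combinatorial coefficients in the expansion, and the number of partitions, are at most $Q^{C(q+k)}$. By (10), (14) and Lemma 7, the inner sum in (13) is, up to a negligible error, at most
$$Q^{C(q+k)}\max_\pi\prod_{G\in\pi}M\theta^{2-|G|}\lambda^{k_G/2}.$$
The maximum is over partitions into even groups with no data pair.

Put $\eta=\lambda\sqrt M/\theta$. Since $Q\le(D\log M)^3$, condition (4) gives $\eta\le Q^{7d-C_2/6}$. Since $M\lambda\ge1$, we have $\sqrt\lambda/\theta\le\eta$. Also $\lambda\le\eta/\sqrt M$. The factor of a group is bounded as follows.

- If $q_G=0$, then $k_G\ge4$, and the factor is $\eta^2(\sqrt\lambda/\theta)^{k_G-4}\le\eta^{k_G/2}$.
- If $q_G=1$, then $k_G\ge1$, and it is $M\sqrt\lambda\,(\sqrt\lambda/\theta)^{k_G-1}\le M^{3/4}\eta^{k_G/2}$.
- If $q_G\ge2$, it is at most $M\theta^{2-q_G}\eta^{k_G}\le M^{q_G/2}\eta^{k_G}$.

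For large $C_2$ and $q\in\{1,16\}$, we conclude that
$$\Gamma_q\le1+M^{3q/4}Q^{Cq}\sum_{k\ge0}(Q^C\sqrt\eta)^k\le M^{13q/16}.$$

For $q=1$, inequality (12) and Cauchy–Schwarz bound the left side of (5) by $(M^{13/32}+\varsigma\sqrt M)(\mathbb E\|\mathbf p\|^2)^{1/2}$. This proves (5).

For (6), normalize $\mathbb E\|\mathbf p\|^{32}=1$. We have
$$\sum_t\langle\mathbf p,S^t\boldsymbol\zeta\rangle^{16}\le\Big(\sum_t\langle\mathbf p,S^t\boldsymbol\zeta\rangle^2\Big)^8\le\big(M\|\mathbf p\|^2\|\widehat{\boldsymbol\zeta}\|_\infty^2\big)^8.$$
Minkowski's inequality, Cauchy–Schwarz and (12) now give
$$\Big(\sum_t\mathbb E\langle\mathbf p,S^t\mathbf x\rangle^{16}\Big)^{1/16}\le M^{15/32}+C\varsigma\sqrt{M\log M}\le\frac{\sqrt M}{\log M}.$$
The left side is unchanged by the substitution in Section B.1, and it dominates the left side of (6). $\square$

## C Proofs of Theorem 4 and Proposition 3

In this appendix $\delta=\tau^{1/(24d)}$. The choice of $R$ gives $1/R\le2\delta^2$ and $\tau^{1/6}R^d\le\delta^2$. Since $\tau\ge1/n$, we have $b\le\sqrt n\le n/2$.

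### C.1 Most Blocks Are Regular

Call a block *regular* if $H$ does not vanish on it and $|H(\omega)/H(\omega')-1|\le\tau^{1/6}$ for all $\omega,\omega'$ in it.

**Lemma 8.** *For every blur and every positive multiple $B$ of $b$, at most a fraction $C\tau^{1/6}$ of the blocks in $[-B,B)^d$ are irregular.*

*Proof.* Put $A=B/b\ge1$ and $T=\{z\in\mathbb C:|\operatorname{Re}z|\le5A,\ |\operatorname{Im}z|\le4\}$.

*One variable.* Suppose $G$ is entire, $|G|\le1$ on $|z|\le30A$, and $E=-\log|G(0)|<\infty$. We claim that
$$\#\{\text{zeros in }T\}\le CE,\qquad\operatorname*{avg}_T(-\log|G|)\le CE,\qquad\operatorname*{avg}_T|G'/G|^{1/2}\le C\sqrt{E/A}. \tag{15}$$

By Jensen's formula, $G$ has $k\le E/\log2$ zeros $z_i$ in $|z|<15A$. On this disc, factor $G$ as their Blaschke product times $e^{-u}$. Then $\operatorname{Re}u\ge0$ and $\operatorname{Re}u(0)\le E$. Harnack's inequality and its gradient form give, on $T$,
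$$-\log|G|\le CE+\sum_i\log\frac{30A}{|z-z_i|},\qquad\frac{G'}G=\sum_i\frac1{z-z_i}+O(E/A).$$
Each logarithm in the sum has average $O(1)$ on every horizontal segment of $T$. This proves the first two claims.

For the third, fix a horizontal line containing no zero. Let $\Phi(z)=i\sum_l(z-z_l)^{-1}$, summed over the zeros below the line. Above the line, $\operatorname{Re}\Phi\ge0$. So $\operatorname{Re}\Phi^{1/2}$ is harmonic there and at least $|\Phi|^{1/2}/\sqrt2$. At height $A$ above the midpoint of the segment it is at most $\sqrt{k/A}$. The Poisson kernel of that point is at least $c/A$ on the segment. Thus the average of $|\Phi|^{1/2}$ on the segment is at most $C\sqrt{k/A}$. Zeros above the line are treated symmetrically, and (15) follows.

*Several variables.* Let $F(z)=H(bz)$ and $\nu=b\tau\le\sqrt\tau$. Assumption 2 gives $F(0)=1$ and $|F(z)|\le e^{2\pi\nu\|z\|_1}$. Let $G$ be $F$ divided by its maximum modulus on the polydisc of radius $30A$. Then $-\log|G(0)|\le C\nu A$.

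Apply the second bound of (15) successively in $z_2,\dots,z_d$. The average of $-\log|G(0,z')|$ over $z'\in T^{d-1}$ is then at most $C\nu A$. Apply the other two bounds in $z_1$, use concavity of the square root, and repeat with the coordinates permuted. The Laplacian in one coordinate counts zeros on the corresponding slices, so
$$(\Delta\log|F|)(\operatorname{int}T^d)\le C\nu A^d,\qquad\int_{T^d}|\partial_iF/F|^{1/2}\le C\sqrt\nu\,A^d. \tag{16}$$

Each block is now a unit cube. Attach to it the polydisc of radius 3 about its lower corner. The unit neighborhoods of these polydiscs lie in $T^d$ and have bounded overlap. By Lelong's bound [26], the positive measure $\Delta\log|F|$ gives mass at least $c$ to any unit ball centered at a zero of $F$. So at most $C\nu A^d$ polydiscs contain a zero.

On each remaining polydisc, $|\partial_iF/F|^{1/2}$ is subharmonic. Its supremum on the cube is at most $C$ times its integral over the polydisc. By (16) and Markov's inequality, $\|\nabla F/F\|\le c\tau^{1/6}$ on all but $C(\nu/\tau^{1/6})^{1/2}A^d\le C\tau^{1/6}A^d$ of these cubes. Integrating the gradient shows that such cubes are regular. $\square$

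### C.2 Uniform Control of Equalizers

Let $X=(\mathbf x,\mathbf e)$. Every convex 1-Lipschitz function $\Phi$ satisfies
$$\mathbb P(|\Phi(X)-\mathbb E\Phi(X)|>t)\le Ce^{-ct^2}. \tag{17}$$
To see this, condition on the Bernoulli variables and use Gaussian concentration. The conditional mean is a convex $\theta^{-1/2}$-Lipschitz function of those variables on $[0,1]^M$, so Talagrand's inequality applies to it [23]. In particular, for a linear map $\mathbf L$ of norm $O(1)$, the mean of $\|\mathbf LX\|$ is within $C$ of its root mean square.

Consider a subband with $N\ge b^d$ columns and weights $w$. Let $\mathcal B=[-B,B)^d$ be a band with $N\le|\mathcal B|\le(2R)^dN$. This covers levels $j$ and $j+1$ with the band $\mathcal B_j$. It also covers $\mathbf C=\mathbf I$, viewed as one subband with the full band.

On a regular block put $\rho_I^2=\sigma^2+b^{-d}\sum_I|H|^2$ and $y_I^\circ=\widehat{\mathbf f}_I/\rho_I$. Set $y^\circ=0$ on irregular blocks and off $\mathcal B$. For an equalizer $a$,
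$$a\,y^\circ=u\,\widehat{\mathbf{Cx}}+u'\,\widehat{\mathbf e},$$
where $u=aH/\rho_I$ and $u'=a\sigma/\rho_I$ on regular blocks, and both vanish elsewhere. They are bounded by 3. Define
$$t(a)=\sum wu,\qquad v(a)^2=\sum w\big(|u-t|^2+|u'|^2\big).$$
For every $\beta\in\mathbb C$,
$$|t-\beta|^2+v^2=\sum w\big(|u-\beta|^2+|u'|^2\big). \tag{18}$$

Let $z^\circ(a)$ be the output computed from $y^\circ$. Since the columns of the subband are translates, $z_k^\circ=t\,x_k+Y_k$. Here $Y_k$ is a linear form in the coordinates of $X$ other than $x_k$, and $\mathbb E|Y_k|^2=v^2$.

Put $\mu=\mathbb E|x_k|=\sqrt{2\theta/\pi}$. Split according to whether $x_k=0$, and use Jensen's inequality when $x_k\ne0$. This gives $\mathbb E|z_k^\circ|\ge\mu|t|+(1-\theta)\mathbb E|Y_k|$. Since $\mathbb E|Y_k|^4\le Cv^4$, Hölder's inequality gives $\mathbb E|Y_k|\ge cv$. Hence, for some $c_\theta>0$,
$$\mu|t|+c_\theta v\le N^{-1}\mathbb E\|z^\circ(a)\|_1\le\mu|t|+v. \tag{19}$$

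**Lemma 9.** *With probability at least $1-Ce^{-c\tau^{1/3}N}$, we have $\|\mathbf x_s\|=(1+O(\delta))\sqrt N$, and all equalizers $a$ simultaneously satisfy*
$$\|z_s(a)-z^\circ(a)\|\le C\delta\sqrt N,\qquad\big|\|z_s(a)\|_1-\mathbb E\|z^\circ(a)\|_1\big|\le C\delta N,$$
$$\|z_s(a)-t\mathbf x_s\|\le(v+C\delta)\sqrt N,\qquad|\mathbf x_s^\top(z_s(a)-t\mathbf x_s)|\le C\delta N.$$

*Proof.* Let $n_0$ be the number of frequencies in regular blocks of $\mathcal B$. Summing over these blocks,
$$\sum_I\|y_I-y_I^\circ\|^2\le\|y^\circ\|^2-2b^{d/2}\sum_I\|y_I^\circ\|+n_0.$$
The function $\|y^\circ\|$ is convex and $C$-Lipschitz, with mean at most $\sqrt{n_0}$. The function $b^{d/2}\sum_I\|y_I^\circ\|$ is convex and $C|\mathcal B|^{1/2}$-Lipschitz. Its mean is at least $n_0(1-Cb^{-d/2})$, because $\mathbb E\|y_I^\circ\|^2=b^d$.

By (17), and Lemma 8 for the irregular blocks, with the stated probability
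$$\|(y-y^\circ)_{\mathcal B}\|^2\le C\tau^{1/6}|\mathcal B|\le C\delta^2N.$$
This proves the first inequality for all $a$. It remains to prove the others for $z^\circ$.

Fix $a$. Apply (17), with deviation $\delta\sqrt N$, to the convex $C$-Lipschitz functions
$$N^{-1/2}\|z^\circ\|_1,\qquad\|Y\|,\qquad\|\mathbf x_s\|,\qquad\|\mathbf x_s+\epsilon Y\|\quad(\epsilon\in\{\pm1,\pm i\}).$$
The last four all have mean square $N(1+v^2)$, so polarization bounds $\mathbf x_s^\top Y$. The inequalities follow for this $a$, with failure probability $Ce^{-c\delta^2N}$.

The equalizers have a $\tau$-net in the sup norm whose cardinality has logarithm at most
$$CR^dNb^{-d}\log(1/\tau)\le C\tau^{1/3}N.$$
Since $\delta^2\ge\tau^{1/12}$ and $\tau$ is small, a union bound covers the net. Moving to the nearest net point changes $t$, $v$ and $N^{-1}\mathbb E\|z^\circ\|_1$ by $O(\tau)$. It changes $z^\circ$ by at most $\tau\|y^\circ\|\le C\delta\sqrt N$. $\square$

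### C.3 Spectral Overlap of Wavelet Levels

**Lemma 10.** *Let $s$ be a subband of level $j$.*

*(i) We have $w_s\le C/N_s$. For $A\ge1$, the $w_s$-mass of $\{\|\omega\|_\infty\ge A2^j\}$ is at most $C/A$.*

*(ii) For every $\epsilon>0$ there are $\Gamma$ and $j_1$, independent of $n$, with the following property. If $j\ge j_1$ and $s'$ has level $j+1$, then $\{w_{s'}>\Gamma w_s\}$ has $w_{s'}$-mass at most $\epsilon$.*

*Proof.* Let $\Phi_0$ and $\Phi_1$ be the Fourier transforms of the one-dimensional scaling function and wavelet. They are nonzero entire functions, bounded by $C/(1+|\xi|)$ on the real line, and $c\le|\Phi_0|\le1$ on $[-1/2,1/2]$ [21, Chapters 6–7]. For a subband of type $e\in\{0,1\}^d\setminus\{0\}$, the refinement equations give
$$w_s(\omega)=2^{-jd}\prod_{i=1}^d\frac{|\Phi_{e_i}(\omega_i/2^j)|^2}{|\Phi_0(\omega_i/n)|^2}.$$
This proves (i).

For (ii), choose $A$ so that $\{\|\omega\|_\infty>A2^j\}$ has $w_{s'}$-mass at most $\epsilon/2$. The functions $\Phi_0,\Phi_1$ have finitely many zeros in $[-A,A]$. The remaining frequencies for which some $\omega_i/2^j$ is within $\nu$ of a zero have $w_{s'}$-mass at most $C_A(\nu+2^{-j})$. This is at most $\epsilon/2$ for suitable $\nu$ and $j_1$. At all other remaining frequencies, $w_s\ge c_{A,\nu}2^{-jd}\ge w_{s'}/\Gamma$. $\square$

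### C.4 Induction over Levels

Assume the event of Lemma 9 for every $j\ge j_0$, with band $\mathcal B_j$ and all subbands of levels $j$ and $j+1$. The failure probabilities sum to at most $C\exp(-c\tau^{-1/6})$.

We show by induction that the anchors satisfy
$$\|q_s-\mathbf x_s\|\le\epsilon_0\sqrt{N_s}, \tag{20}$$
for a small constant $\epsilon_0$, on all levels covered by the theorem.

**Base case.** Since $|H|\le1$, we have $\mathcal E_s^2\ge\sigma^2/(1+\sigma^2)$. Unless the theorem is vacuous, it follows that $\sigma\le1$ and $\sigma^2\le2\mathcal E_s^2$.

For $\|\omega\|_\infty\le Rb$, Assumption 2 gives $|H(\omega)-1|\le C\tau Rb\le C\delta$. By Lemma 10(i), each entry of $(\mathbf C^\top\mathbf f-\mathbf x)_{\le j_0}$ has variance at most $C\delta^2+\sigma^2$. By (17), outside an event of probability $C\exp(-c\delta^2b^d)$,
$$\|(\mathbf C^\top\mathbf f-\mathbf x)_{\le j_0}\|\le C(\delta+\sigma)b^{d/2}. \tag{21}$$
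This gives (20) at level $j_0$ when the constant $c$ in the theorem is small.

**Refinement.** Assume (20) for a subband $s$. Put $N=N_s$ and $\Delta=\mathcal E_s+\delta$. The real number $\alpha=q_s^\top\mathbf x_s/N$ equals $1+O(\epsilon_0+\delta)$. By Lemma 9, every equalizer satisfies
$$q_s^\top z_s(a)/N=\alpha t+O(\epsilon_0v+\delta). \tag{22}$$

To obtain a feasible point, choose $\omega_I$ in each regular block of $\mathcal B_j$ and set $a_I^\star=\overline{H(\omega_I)}/\rho_I$. Set $a^\star=0$ elsewhere. On regular blocks, $|a^\star|\le1+C\tau^{1/6}$ and
$$|u-1|^2+|u'|^2\le\frac{C\sigma^2}{|H|^2+\sigma^2}+C\tau^{1/3}.$$
By Lemmas 8 and 10(i), all other frequencies have $w_s$-mass at most $C\tau^{1/6}R^d+C/R\le C\delta^2$. So (18) gives $|t(a^\star)-1|+v(a^\star)\le C\Delta$.

Divide $a^\star$ by $q_s^\top z_s(a^\star)/N=\alpha+O(\Delta)$. The result is feasible for (3). By (19) and Lemma 9, its objective is at most $N(\mu/\alpha+C\Delta)$.

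Now let $a$ be a minimizer. Its constraint and (22) give $t=1/\alpha+O(\epsilon_0v+\delta)$. Its optimality, (19) and Lemma 9 give
$$\mu|t|+c_\theta v\le\mu/\alpha+C\Delta.$$
Hence $(c_\theta-C\epsilon_0)v\le C\Delta$. Fix $\epsilon_0$ small enough that the bracket is at least $c_\theta/2$. Then
$$|t-1/\alpha|+v\le C\Delta. \tag{23}$$
By Lemma 9, $z_s(a)$ is within $C\Delta\sqrt N$ of $\mathbf x_s/\alpha$. Taking the real part and normalizing yields
$$\|\widetilde{\mathbf x}_s-\mathbf x_s\|\le C(\mathcal E_s+\delta)\sqrt{N_s}. \tag{24}$$

**Inductive step.** Let $s'$ have level $j+1$, and let $t',v'$ be the parameters of the same equalizer in subband $s'$. The multipliers $u,u'$ are unchanged and bounded. By (18), (23) and Lemma 10(ii),
$$|t'-1/\alpha|^2+v'^2\le C\Gamma\Delta^2+C\epsilon.$$
Lemma 9 then gives
$$\|q_{s'}-\mathbf x_{s'}\|\le C\big(\sqrt\Gamma\,\Delta+\sqrt\epsilon+\delta\big)\sqrt{N_{s'}},$$
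where $C$ does not depend on $\epsilon$.

Choose $\epsilon$ with $C\sqrt\epsilon\le\epsilon_0/2$. This fixes $\Gamma$ and $j_1$. Then choose the constant $c$ in the theorem so small that $j_0\ge j_1$ and the other two terms contribute at most $\epsilon_0/2$. This proves (20) at level $j+1$.

Squaring and summing (21) and (24) proves Theorem 4. $\square$

### C.5 Exhaustive Search in the Pixel Basis

Let $\mathbf C=\mathbf I$ and $\sigma=0$. Use the full band, so that $N=M$ and $w=1/M$. Return the output $z(a)$ of smallest $\ell_1$ norm among equalizers whose values are $\lceil1/\tau\rceil$-th roots of unity.

For each such $a$, we have $z^\circ(a)=g\circledast\mathbf x$ for a deterministic complex vector $g$. By Parseval's identity, $\|g\|^2$ is the fraction of regular blocks, so $1-C\delta\le\|g\|^2\le1$.

One candidate rounds $\overline{H(\omega_I)}/|H(\omega_I)|$ on the regular blocks. It has $|t-1|+v\le C\delta$. By (19) and Lemma 9, the vector $g$ of the minimizer therefore satisfies
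$$\mathbb E\Big|\sum_ig_ix_i\Big|\le\mu+C\delta, \tag{25}$$
where $g$ is held fixed in the expectation.

Let $V=\sum_i|g_i|^2\xi_i\in[0,1]$, with $\xi_i$ the Bernoulli variables of Assumption 1. A centered planar Gaussian of total variance $V$ has mean modulus at least $\sqrt{2V/\pi}$, by concavity in its covariance eigenvalues. Also, $\sqrt V\ge V+V(1-V)/2$. Hence
$$\mathbb E\Big|\sum_ig_ix_i\Big|\ge\frac\mu\theta\,\mathbb E\sqrt V\ge\mu\Big(\|g\|^2+\frac{1-\theta}2\big(\|g\|^2-\|g\|_4^4\big)\Big).$$
With (25), this gives $\|g\|_4^4\ge1-C\delta$. So $\|g-\beta e_t\|\le C\sqrt\delta$ for some $t$ and some $|\beta|=1$.

For each candidate, fix the nearest such $\beta e_t$ and apply (17) to $\|(g-\beta e_t)\circledast\mathbf x\|$. The union bound of Lemma 9 covers all candidates. For the minimizer we obtain
$$\|z(a)-\beta\,e_t\circledast\mathbf x\|\le C\sqrt{\delta M},$$
which proves Proposition 3. $\square$
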